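\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Undecidability of the Exact Deterministic Competitive Ratio\\
for Minimizing the Makespan on Related Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic non-preemptive online scheduling on a fixed number $m$ of uniformly related machines, with the makespan objective and arbitrary job sizes. For given speeds, the optimal competitive ratio is known to be computable up to any positive error. We show that it cannot be determined exactly. For every sufficiently large $m$, it is undecidable whether the optimal ratio for $m$ given rational speeds is smaller than~$2$. On the speeds that we construct, this is the question of whether any online algorithm beats assigning all jobs to the fastest machine. For large $m$ we also show that the optimal ratio is not a semialgebraic function of the speeds, and that it cannot be approximated within $\eps$ in time polynomial in the input length and $\log(1/\eps)$ unless $\mathrm{P}=\mathrm{NP}$.
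\end{abstract}

\section{Introduction}

Makespan minimization is among the oldest problems in online computation. We consider it on $m$ uniformly related machines with known speeds $s=(s_1,\ldots,s_m)$, where $m$ is a constant. Jobs arrive one at a time. A job of size $p>0$ needs time $p/s_i$ on machine~$i$, and the algorithm has to commit it to a single machine before it sees the next job. The objective is the largest completion time of a machine. This is the \emph{online-list} variant of $\mathrm{Qm}||C_{\max}$. Neither the sizes nor the number of jobs are restricted.

Let $\opt(I)$ denote the optimal offline makespan of an instance~$I$. An online algorithm is \emph{$\rho$-competitive} if its makespan never exceeds $\rho\cdot\opt(I)$. The \emph{optimal competitive ratio} $\rho^*(s)$ is the infimum of all $\rho$ for which a deterministic $\rho$-competitive algorithm exists for the speeds~$s$. As usual, the running time of online algorithms is not limited.

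A \emph{competitive-ratio approximation scheme}~\cite{GMMW} takes an accuracy $\eps>0$ and returns an online algorithm and an estimate of the optimal ratio, both within a factor $1+\eps$ of the optimum. Megow and Wiese~\cite{MW} gave such a scheme for our problem. It is natural to ask whether the error can be removed. One might hope for a procedure that finds $\rho^*(s)$ exactly, or even for a formula for each~$m$, since both exist for two machines and for preemptive scheduling. In this paper we show that neither exists once $m$ is large enough.

\subsection{Related Work}

For two machines with speeds $\sigma\ge 1$ and $1$, the optimal ratio is $\min\{1+\sigma/(\sigma+1),\,1+1/\sigma\}$, see~\cite{ENSSW}. With preemption, Ebenlendr, Jawor, and Sgall~\cite{EJS} expressed the optimal ratio for all speeds as the value of a linear program whose size depends only on~$m$. That ratio can therefore be computed exactly, and it is a semialgebraic function of the speeds.

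Without preemption, most work concerns the supremum of $\rho^*(s)$ over all $m$ and~$s$. Chen and Xiao~\cite{CX} recently placed it between $e$ and $4.858$, improving the bounds in~\cite{BCK,ES}. Exact values are rare. The ratio is open already for four identical machines, where Janke~\cite{Janke} has just raised the lower bound above~$\sqrt3$.

G\"unther et al.~\cite{GMMW} introduced approximation schemes for jobs arriving over time. Schemes for the online-list model are due to Megow and Wiese~\cite{MW} and, independently, Chen, Ye, and Zhang~\cite{CYZ}. The latter authors ask whether finding an exactly optimal online algorithm is hard in some sense. Hardness is known in settings where the input describes a combinatorial structure for the game, for example for the online chromatic number of a graph~\cite{BV} and for mean-payoff games with imperfect information~\cite{DDGRT}. We know of no such result for online scheduling in which the input consists of machine speeds alone.

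We use two known ingredients. Geometrically growing jobs are a standard device in lower bounds for related machines~\cite{LS,ES}. Our source of undecidability is Hooper's theorem on immortal Turing machines~\cite{Hooper}. We combine it with the encoding of Turing machines by piecewise affine maps~\cite{Moore}, as Blondel et al.~\cite{BBKT} did for the stability of dynamical systems.

\subsection{Our Results}

Call a speed vector \emph{balanced} if $s_1=s_2+\cdots+s_m$. For such speeds, assigning every job to machine~$1$ is $2$-competitive. We prove that there is a constant $m_0$ such that the following holds for every fixed $m\ge m_0$.
\begin{itemize}
\item Given a balanced rational vector $s$, it is undecidable whether $\rho^*(s)<2$ (Theorem~\ref{thm:undec}). So no procedure can output $\rho^*(s)$ in a form that allows comparison with rational numbers.
\item The function $s\mapsto\rho^*(s)$ is not semialgebraic (Theorem~\ref{thm:formula}).
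\item Unless $\mathrm{P}=\mathrm{NP}$, the value $\rho^*(s)$ cannot be approximated within $\eps$ in time polynomial in $\log(1/\eps)$ and the encoding length $\enc{s}$ of~$s$ (Theorem~\ref{thm:np}).
\end{itemize}
All three results concern deterministic algorithms. The constant $m_0$ is large and we do not optimize it.

The results follow from one simulation theorem (Theorem~\ref{thm:sim}). For any transition relation that is a finite union of rational polytopes, we construct speeds such that $\rho^*(s)=2$ if and only if the relation has an infinite run.

The difficulty is that a reduction controls only finitely many speeds, while the adversary may release any jobs it likes. We show that an adversary who enforces the ratio~$2$ loses most of this freedom. After scaling, its jobs of size at most $2^{-g}$ must fill machines $2,\ldots,m$ exactly up to time $2^{-g}$, for $g=0,1,2,\ldots$. Thus the same packing problem is posed at every scale. We design it so that the jobs of one scale encode a state, and the jobs of the next scale encode a successor of that state.

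\paragraph{Outline of the paper.} Section~\ref{sec:balanced} derives the structure of worst-case instances for balanced speeds. Section~\ref{sec:sim} proves the simulation theorem, and Section~\ref{sec:hard} applies it. We end with open questions.

\section{Balanced Speeds}
\label{sec:balanced}

Let $s$ be balanced. We call machine~$1$ \emph{fast} and all others \emph{slow}. Scaling the speeds does not change $\rho^*(s)$, so we assume that the largest slow speed is $s_2=1$. We write $s_1=2V$. Then $V\ge1/2$, the slow speeds sum to $2V$, and all speeds sum to~$4V$. The \emph{volume} of a set of jobs is its total size.

\subsection{Lower and Upper Bounds}

\begin{lemma}\label{lem:lower}
Let $p_1,p_2,\ldots$ be positive numbers with sum $4V$. Suppose that $\opt(p_1,\ldots,p_n)\le1$ and $\opt(p_j,\ldots,p_n)\le p_j/2$ for all $j\le n$. Then $\rho^*(s)=2$.
\end{lemma}
\begin{proof}
Release $p_n,p_{n-1},\ldots,p_1$ in this order. If the algorithm assigns some $p_j$ to a slow machine, its makespan is at least $p_j\ge2\,\opt(p_j,\ldots,p_n)$, and we stop. Otherwise its final makespan is $(p_1+\cdots+p_n)/(2V)$. This tends to~$2$ as $n\to\infty$, while the optimum is at most~$1$.
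\end{proof}

For each $n$ the instance is fixed in advance. Multiplying its sizes by a large factor and rounding up shows that the lemma also holds for integral sizes, as used in~\cite{MW}. Hence so do all our results.

For the converse direction we use finite approximations of such sequences. In these, the smallest jobs are replaced by \emph{fluid}, which a schedule may split arbitrarily among the machines.

\begin{defn}
Consider job sizes $p_1\ge\cdots\ge p_n\ge0$ and an amount $f\ge0$ of fluid. The \emph{tail} $T_j$ consists of $p_j,\ldots,p_n$ and the fluid, and $P_j$ is its volume. These data form a \emph{$\gamma$-witness of length $n$} if
\[
\opt(T_1)\le1,\qquad P_1\ge4V-\gamma,\qquad \opt(T_j)\le p_j/2+\gamma\quad(j=1,\ldots,n).
\]
Let $\gamma_n(s)$ be the infimum of all $\gamma\ge0$ for which such a witness exists.
\end{defn}

\begin{prop}\label{prop:lp}
The infimum $\gamma_n(s)$ is attained and is at most~$1$. If $s$ is rational and $\gamma_n(s)>0$, then $\gamma_n(s)\ge2^{-\poly(n,\enc{s})}$.
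\end{prop}
\begin{proof}
Taking all $p_j=0$ and $f=4V$ gives a $1$-witness. The definition asks for $n+1$ schedules. Once we fix the machine of every job in each of them, minimizing $\gamma\ge0$ is a linear program in the $p_j$, in $f$ and $\gamma$, and in the shares of fluid. So $\gamma_n(s)$ is the optimal value of one of finitely many linear programs. For rational $s$, their encoding lengths, and hence those of their optimal values~\cite{Schrijver}, are polynomial in $n$ and~$\enc{s}$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $n$ we have $\rho^*(s)\le2-\gamma_n(s)/(2V)$.
\end{lemma}
\begin{proof}
We may assume $\gamma_n(s)>0$. Let $0<\eps<\gamma_n(s)/(2V)$, so that $\eps<1$. Consider the following algorithm. It assigns the new job to machine~$2$ if that machine then finishes within $2-\eps$ times the optimum of all jobs seen so far, including the new one. Otherwise it uses machine~$1$. We claim that it is $(2-\eps)$-competitive.

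Suppose that it fails on an instance $I$, scaled so that $\opt(I)=1$. Only machine~$1$ can finish after time $2-\eps$, so it holds a volume of more than $4V-2V\eps$. The total volume is at most $4V$. Hence machine~$2$ holds less than~$2V\eps$.

Sort the jobs on machine~$1$ by non-increasing size. Let $p_1,\ldots,p_n$ be the first $n$ of them, padded with zeros if necessary, and turn the others into fluid. Then $\opt(T_1)\le1$ and $P_1\ge4V-2V\eps$. If $p_j=0$, then $\opt(T_j)=0$. Otherwise, among the jobs in positions $j,j+1,\ldots$ of the sorted order, consider the one that arrived last. Its size is at most $p_j$, it was not assigned to machine~$2$, and the optimum at its arrival was at least $\opt(T_j)$. Therefore
\[
p_j+2V\eps>(2-\eps)\,\opt(T_j)\ge2\,\opt(T_j)-\eps .
\]
Since $2V\ge1$, this gives $\opt(T_j)\le p_j/2+2V\eps$. We have found a $2V\eps$-witness of length $n$, contradicting the choice of~$\eps$.
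\end{proof}

\subsection{The Structure of Exact Witnesses}

Given a witness and an integer $g\ge0$, let $J_g$ consist of the fluid and all jobs of size at most~$2^{-g}$. We call $G_g:=J_g\setminus J_{g+1}$ the $g$-th \emph{generation}. For $t\in\mathbb{N}$ put $n(t):=1+\lceil2V(t+\ln(4V))\rceil$.

\begin{lemma}\label{lem:structure}
Consider a $0$-witness of length $n(t)$. For every $g\le t$ there is a schedule $\Pi_g$ of $J_g$ on the slow machines in which each slow machine $i$ receives volume exactly $2^{-g}s_i$. In particular, $G_g$ has volume $2^{-g}V$ for $g<t$.
\end{lemma}
\begin{proof}
For all $j$ we have
\begin{equation}\label{eq:tail}
P_j\le4V\cdot\opt(T_j)\le2Vp_j .
\end{equation}
Hence $P_{j+1}\le(1-\frac1{2V})P_j$ for $j<n:=n(t)$, and $p_n\le P_n\le4Ve^{-(n-1)/(2V)}\le2^{-t}$. So for every $g\le t$, the set $J_g$ is a tail $T_j$ with $p_j\le2^{-g}$.

We show by induction that some part of the witness fills the slow machines exactly up to time~$2^{-g}$. For $g=0$ this follows from $\opt(T_1)\le1$ and $P_1\ge4V$. Assume it for some $g\le t$. As slow speeds are at most~$1$, this part is contained in $J_g=T_j$. Its volume is $2^{-g}\cdot2V$, so~\eqref{eq:tail} yields
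\[
2^{-g}\cdot2V\le P_j\le4V\cdot\opt(T_j)\le2Vp_j\le2^{-g}\cdot2V .
\]
Equality holds throughout. Thus the part is all of $J_g$, up to jobs of size zero, which gives~$\Pi_g$. Moreover, $\opt(J_g)=2^{-g-1}=P_j/(4V)$. So an optimal schedule of $J_g$ fills all machines, including the slow ones, exactly up to time~$2^{-g-1}$.
\end{proof}

\section{Simulating Polyhedral Systems}
\label{sec:sim}

\begin{defn}
A \emph{polyhedral system} is a non-empty finite union $R$ of closed rational polytopes in $[0,1]^D\times[0,1]^D\times[0,1]^h$. For a parameter $\alpha\in[0,1]^h$, a \emph{run of length $t$} is a sequence $z_0,\ldots,z_t$ with $(z_g,z_{g+1},\alpha)\in R$ for all $g<t$. Infinite runs are defined likewise. The initial state $z_0$ is arbitrary.
\end{defn}

We fix $R$, rewrite it as a list of simple tests, and then build machines for the tests.

\subsection{A Normal Form}

A \emph{test system} has variables $x_1,\ldots,x_r$ with values in $[-1,1]$. We write $x_{r+i}$ for $-x_i$. It has finitely many tests of two kinds.
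\begin{itemize}
\item A \emph{sum test} $(A,A',b)$ consists of sets $A,A'\subseteq\{1,\ldots,2r\}$ with $A\ne\emptyset$ and a rational affine function $b$ of~$\alpha$. It holds at time $g$ if
\begin{equation}\label{eq:sum}
\sum_{i\in A}x_i(g)+\frac12\sum_{i\in A'}x_i(g+1)\le b(\alpha).
\end{equation}
\item A \emph{sign test} for an index $i\le r$ holds at time $g$ if $x_i(g)\in\{-1,1\}$.
\end{itemize}
A \emph{solution of length $t$} is a sequence $x(0),\ldots,x(t)\in[-1,1]^r$ for which all tests hold at times $0,\ldots,t-1$.

\begin{lemma}\label{lem:normal}
There is a test system such that, for every $\alpha$, an infinite run of $R$ yields an infinite solution, and a solution of length $t+1$ yields a run of length~$t$.
\end{lemma}
\begin{proof}
Let $R=R_1\cup\cdots\cup R_q$. Describe each polytope completely by inequalities $a\cdot z+a'\cdot z'\le b(\alpha)$ with integral vectors $a,a'$. As variables we take the coordinates of $z$ and selectors $\sigma_1,\ldots,\sigma_q$. Every selector gets a sign test. We add the test $-\sum_l\sigma_l\le q-2$, which makes some selector equal to~$1$. For each inequality of $R_l$ we require
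\[
a\cdot z(g)+a'\cdot z(g+1)+C\sigma_l(g)\le b(\alpha)+C .
\]
Here $C$ is a positive integer so large that the requirement always holds when $\sigma_l(g)=-1$. Suitable selectors then exist if and only if $(z(g),z(g+1),\alpha)\in R$.

To remove the coefficients, we introduce enough copies of each variable. A copy $x'$ of $x$ is tied to it by the tests $x-x'\le0$ and $x'-x\le0$. A coefficient $\lambda$ at time $g$ is written with $|\lambda|$ copies, and one at time $g+1$ with $2|\lambda|$ copies, negated if $\lambda<0$. In a solution of length $t+1$ all copies agree at times $0,\ldots,t$. So $z(0),\ldots,z(t)$ is a run.
\end{proof}

We add the \emph{pair tests} $(\{i,r+i\},\emptyset,0)$ for $i=1,\ldots,r$. They do not change the solutions, but we will need their machines. Let $E$ be the resulting number of tests.

\subsection{The Machines}

\paragraph{Constants.} Choose an integer $L$ with $2^L\ge8r$, and an integer $\beta\ge1$ with $|b(\alpha)|\le\beta$ for all sum tests and all $\alpha\in[0,1]^h$. Put
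\[
k:=2r+2,\quad H:=L+2E-1,\quad B:=2^{H+2},\quad \eta:=2^{-H}B^{-2r-1},\quad \delta:=\frac{\eta}{2k+\beta+1},
\]
and let $c_i:=1-B^{-i-1}$ for $i=0,\ldots,2r$. Since $B\ge64$ and $\delta<B^{-2r-1}$, all numbers $c_i\pm\delta$ lie in $[7/8,1]$.

Every generation will consist of one job for each of the following $d+k$ \emph{items}. An item has a \emph{nominal size} $c$ and a \emph{bound}~$u$.
\begin{center}
\begin{tabular}{lccc}
item & type & $c$ & $u$\\ \hline
$d$ unit items & none & $1$ & $0$\\
first switch item & $0$ & $c_0$ & $1$\\
second switch item & $0$ & $c_0$ & $-1$\\
one value item for each $i=1,\ldots,2r$ & $i$ & $c_i$ & $1$
\end{tabular}
\end{center}
Let $V$ be the sum of their nominal sizes, so that $d+1\le V\le d+k$. Let $K$ be the least integer with $2^K\ge2^{H+2}V$. We choose $d$ so large that
\begin{equation}\label{eq:d}
d\ge9k\qquad\text{and}\qquad d\ge k(K+1)+1 .
\end{equation}
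This is possible because $K\le H+3+\log_2(d+k)$.

\paragraph{Slots and speeds.} For each \emph{row} $j=0,\ldots,K$ and each item we create a \emph{slot} of the item's type, with nominal size $2^{-j}c$. We group the slots into slow machines, and give each machine an \emph{allowance}. The \emph{nominal speed} of a machine is the total nominal size of its slots. Its speed is its nominal speed plus $\delta$ times its allowance. The $e$-th test uses rows $j_e:=L+2e-2$ and $j_e+1\le H$.
\begin{itemize}
\item If the $e$-th test is a sum test $(A,A',b)$, it gets one machine. This has the slots of row $j_e$ with types in $A$ and the slots of row $j_e+1$ with types in~$A'$. Its allowance is $2^{-j_e}b(\alpha)$.
\item If it is a sign test for $i$, it gets two machines with allowance~$0$ and slots from row~$j_e$. One has the slot of type $i$ and the first switch slot. The other has the slot of type $r+i$ and the second switch slot.
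\item Every other slot forms a machine by itself. In row $j$ its allowance is $2^{-j}u$, so its speed is $2^{-j}(c+\delta u)$.
\end{itemize}
To reach any sufficiently large $m$, we add a suitable number of \emph{padding machines} with speeds $2^{-K-1},2^{-K-2},\ldots$. One last slow machine, the \emph{remainder machine}, has the speed that makes the slow speeds sum to~$2V$. The fast machine has speed~$2V$. The resulting vector $s(\alpha)$ is a rational affine function of~$\alpha$.

We call a machine \emph{upper} if it has slots in rows $0,\ldots,H$. Such a machine has no other slots.

\begin{prop}\label{prop:speeds}
All speeds are positive, $s(\alpha)$ is balanced, and the largest slow speed is~$1$. The slow machines of speed greater than $1/2$ are the $d+k$ machines of row~$0$. Slow machines that are not upper have speed at most $2^{-H-1}$.
\end{prop}
\begin{proof}
A machine formed by the third rule in row $j$ has speed in $2^{-j}\cdot[7/8,1]$. As $\delta\beta<\eta$, a test machine has positive speed of at most $2^{-L}(3r+1)\le1/2$.

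The nominal sizes of all slots sum to $2V-2^{-K}V$, and the padding speeds sum to less than~$2^{-K}$. The absolute values of the allowances sum to at most $2k+\beta$. So the speed of the remainder machine lies between $2^{-K}(V-1)-\eta$ and $2^{-K}V+\eta$. We have $2^{-H-3}<2^{-K}V\le2^{-H-2}$, $V\ge2$, and $\eta<2^{-H-4}$. Hence this speed lies in $(0,2^{-H-1})$.
\end{proof}

\subsection{From Solutions to Job Sequences}

\begin{lemma}\label{lem:complete}
If the test system has an infinite solution for $\alpha$, then $\rho^*(s(\alpha))=2$.
\end{lemma}
\begin{proof}
For $g\ge0$, let $G_g$ contain one job of size $2^{-g}(c+\delta\xi)$ for each item. Here $\xi=x_i(g)$ for the value item of type $i$, and $\xi=u$ for unit and switch items. These numbers sum to zero, so $G_g$ has volume $2^{-g}V$. Its jobs have sizes in $2^{-g}\cdot[7/8,1]$. Let $J_g:=G_g\cup G_{g+1}\cup\cdots$.

We first show that $J_g$ fits on the slow machines within time~$2^{-g}$. For $j\le K$, put the jobs of $G_{g+j}$ into their slots in row~$j$. In a sign test for $i$, exchange the two switch jobs if necessary, so that the job of type $i$ is paired with the switch job having the opposite~$\xi$. All machines respect the time bound, because the tests hold and $\xi\le u$. Fill the padding machine of speed $2^{-j}$ with one unit job of~$G_{g+j}$.

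Padding machines and machines with a unit slot are now full. By~\eqref{eq:d}, at most $d$ slow machines have free capacity. We place the remaining jobs one by one, generation after generation. The volume of $J_g$ equals the total slow capacity $2^{-g}\cdot2V$, so the free capacity always equals the volume not yet placed. When a job of $G_l$ is next, the later generations contribute at least $2^{-l}(V-1)\ge2^{-l}d$ to this volume. Hence some machine has free capacity at least $2^{-l}$, and the job fits there.

Now let $p_1:=2V$, and let $p_2,p_3,\ldots$ list $G_0,G_1,\ldots$, with the unit jobs first in each generation. We check the conditions of Lemma~\ref{lem:lower}. The total volume is~$4V$. Putting $p_1$ on the fast machine and $J_0$ on the slow ones gives makespan $1\le p_1/2$.

If $p_j$ is a unit job of $G_g$, then $p_j,p_{j+1},\ldots$ all belong to~$J_g$. Put $G_g$ on the fast machine and $J_{g+1}$ on the slow ones. The makespan is $2^{-g-1}=p_j/2$.

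If $p_j$ is any other job of $G_g$, then $p_j/2\ge\frac7{16}2^{-g}$, and the jobs $p_j,p_{j+1},\ldots$ have volume at most $2^{-g}(k+V)$. Put the $d$ unit jobs of $G_{g+2}$ on $d$ machines of speed~$1$, where they finish at time $\frac14 2^{-g}$. Since $d\ge9k$ and $V\le d+k$, the other jobs have volume at most $2^{-g}(k+V-d/4)\le\frac78 2^{-g}V$. The fast machine finishes them by time $\frac7{16}2^{-g}$.
\end{proof}

\subsection{From Witnesses to Solutions}

\begin{lemma}\label{lem:sound}
Let $t\ge2H+2$. If $s(\alpha)$ has a $0$-witness of length $n(t)$, then the test system has a solution of length $t-2H-1$ for~$\alpha$.
\end{lemma}
\begin{proof}
Fix schedules $\Pi_0,\ldots,\Pi_t$ as in Lemma~\ref{lem:structure}. When we consider $\Pi_g$, we multiply all sizes by $2^g$, so that each slow machine holds a volume equal to its speed.

\emph{Step 1: each generation has one job per item.}
Let $g<t$. In $\Pi_g$, the jobs of $G_g$ have sizes in $(1/2,1]$ and volume~$V$. By Proposition~\ref{prop:speeds} they lie on the machines of row~$0$, at most one on each. These machines have total speed $V+2r\delta<V+1/2$, and each has speed greater than~$1/2$. So each receives exactly one job of~$G_g$. This matches the jobs of $G_g$ with the items, and we keep this matching from now on.

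Write the unscaled size of each job as $2^{-g}(c+\delta\xi)$, and call $\xi$ its \emph{offset}. Then
\begin{equation}\label{eq:offset}
\xi\le u\ \text{ for every job of $G_g$,}\qquad\text{and the offsets in $G_g$ sum to }0 .
\end{equation}
The positive offsets sum to at most $k$, so the negative ones sum to at least~$-k$. For $i=1,\ldots,2r$, let $\xi_i(g)$ be the offset of the job of type~$i$.

\emph{Step 2: the test machines receive the intended jobs.}
Let $g+H<t$ and consider~$\Pi_g$. For $j\le H$, we say that the jobs of $G_{g+j}$ are in row $j$ and have nominal sizes $2^{-j}c$. In this step we count only these jobs. They are larger than $2^{-H-1}$, so they all lie on upper machines.

Define the \emph{nominal load} of an upper machine as the total nominal size of these jobs on it. By Step~1 it exceeds their true size by at most $\delta k\sum_j2^{-j}\le2k\delta$. So it exceeds the nominal speed by at most $(2k+\beta)\delta<\eta$. Nominal loads and nominal speeds of upper machines are multiples of~$\eta$. Hence no nominal load exceeds the nominal speed. Summed over the upper machines, both give $V\sum_{j\le H}2^{-j}$. Therefore they are equal on every upper machine.

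Take any set of jobs, or of slots, in rows $0,\ldots,H$. Give weight $2^{H-j}$ to its members in row~$j$. Let $N$ be the total weight and $N_i$ the weight of type~$i$. The nominal size of the set is
\[
2^{-H}\Big(N-\sum_{i=0}^{2r}N_iB^{-i-1}\Big).
\]
Each row has at most two members of a type, so the $N_i$ are integers in $[0,B)$. They are thus the base-$B$ digits of a number in $[0,1)$, and the nominal size determines them. Consequently the jobs and the slots of an upper machine have the same values~$N_i$.

For $i\ge1$ there is one job of type $i$ per row, and the binary expansion of $N_i$ tells which rows occur. So every value job lies on the machine that has its slot.

For type~$0$, note that a machine has at most one switch slot. Thus $N_0=2^{H-j}$ on the two machines with a switch slot of row $j$, and $N_0=0$ on machines without switch slot. The two switch jobs of row~$0$ must go to the two machines with $N_0=2^H$, one to each, and they exhaust $N_0$ there. By induction on $j$, the two switch jobs of row $j$ lie, in some order, on the two machines with a switch slot of row~$j$.

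\emph{Step 3: the offsets pass the tests.}
Let $H\le g<t-H$. For the $e$-th test apply Step~2 to $\Pi_{g-j_e}$, in which $G_g$ is in row~$j_e$. The machine of a sum test holds the jobs of its slots, and their volume is at most its speed. Cancelling the nominal sizes and dividing by $2^{-j_e}\delta$ gives~\eqref{eq:sum} with $\xi$ in place of~$x$.

In particular, the pair tests give $\xi_i(g)+\xi_{r+i}(g)\le0$ for all $i\le r$. The bounds $u$ of the unit and switch items sum to zero. By~\eqref{eq:offset}, these bounds and all pair tests are therefore tight. So the switch jobs have offsets $1$ and $-1$, and $\xi_{r+i}(g)=-\xi_i(g)$. As all offsets are at most~$1$, we get $\xi_i(g)\in[-1,1]$.

The two machines of a sign test for $i$ now give $\xi_i(g)+\sigma\le0$ and $-\xi_i(g)-\sigma\le0$ for some $\sigma\in\{-1,1\}$. Hence $\xi_i(g)=-\sigma$. Altogether, the vectors $(\xi_1(g),\ldots,\xi_r(g))$ for $g=H,\ldots,t-H-1$ form a solution.
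\end{proof}

We can now state the simulation theorem.

\begin{theorem}\label{thm:sim}
For every polyhedral system $R$ and every sufficiently large $m$, there is a rational affine map $\alpha\mapsto s(\alpha)$ from $[0,1]^h$ to balanced vectors of $m$ positive speeds such that
\[
\rho^*(s(\alpha))=2\quad\Longleftrightarrow\quad R\text{ has an infinite run for }\alpha .
\]
If $\alpha$ is rational and there is no run of length $t$, then $\rho^*(s(\alpha))\le2-2^{-\poly(t,\enc{\alpha})}$, where the polynomial depends only on $R$ and~$m$.
\end{theorem}
\begin{proof}
An infinite run gives $\rho^*(s(\alpha))=2$ by Lemmas~\ref{lem:normal} and~\ref{lem:complete}. Suppose there is none. Since $R$ is compact, arbitrarily long runs would have a pointwise convergent subsequence whose limit is an infinite run. So for some $t$ there is no run of length~$t$. By Lemmas~\ref{lem:normal} and~\ref{lem:sound}, there is no $0$-witness of length $n=n(t+2H+2)$, which is linear in~$t$. Proposition~\ref{prop:lp} gives $\gamma_n(s(\alpha))>0$, with the stated type of bound for rational~$\alpha$. Lemma~\ref{lem:upper} completes the proof.
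\end{proof}

\section{Undecidability and Hardness}
\label{sec:hard}

Consider deterministic Turing machines with one two-way infinite tape. Such a machine is \emph{immortal} if it runs forever from some configuration, where both the state and the infinite tape content may be chosen freely. Hooper~\cite{Hooper} proved that it is undecidable whether a given Turing machine is immortal.

To keep $m$ fixed, we need a single polyhedral system that reads the Turing machine from its parameter.

\begin{lemma}\label{lem:tm}
There is a polyhedral system $R^*$ with $h=2$ and the following property. From a Turing machine $M$ one can compute in polynomial time a rational $\alpha_M$ and a number $\ell$, polynomial in the size of $M$, such that
\begin{itemize}
\item $R^*$ has an infinite run for $\alpha_M$ if and only if $M$ is immortal, and
\item if $R^*$ has a run of length $(\ell+1)(t+1)$ for $\alpha_M$, then $M$ makes $t$ steps from some configuration.
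\end{itemize}
\end{lemma}
\begin{proof}
Encode states and symbols by bit strings of one common length, and store a configuration on two infinite binary stacks. The left stack holds the state, followed by the cells left of the head. The right stack holds the scanned cell, followed by the cells to its right. There are eight \emph{operations}: push or pop a given bit on a given stack. A pop is applicable only if that bit is on top.

A transition from $(q,a)$ to $(q',a')$ that moves right becomes the following word of operations: pop $q$ from the left, pop $a$ from the right, and push $a'$ and then $q'$ on the left. A left move becomes one word for each symbol $a''$: pop $q$ and $a''$ from the left, pop $a$ from the right, push $a'$ and then $a''$ on the right, and push $q'$ on the left. Transitions without a move are treated likewise. Let $w_1,\ldots,w_\nu$ be all these words. Then $M$ can make $t$ steps from some configuration if and only if some sequence of $t$ words is applicable to some pair of stacks, and the same holds for $t=\infty$. (Blocks that encode no symbol are never popped and may be read as any symbol.)

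We replace each stack by a number $y\in[0,1]$. Pushing the bit $a$ maps $y$ to $(y+2a)/3$. Popping it maps $y$ to $3y-2a$, and is applicable if the result lies in $[0,1]$. A stack $a_1a_2\ldots$ is simulated by $\sum_i2a_i3^{-i}$. Conversely, at most one pop applies to any $y$. So $y$ is simulated by the stack of bits that can be popped from it successively, continued with zeros if the popping gets stuck. Hence the same sequences of operations are applicable in both models.

A state of $R^*$ is a vector $(y_1,y_2,v,\tau,\mu)\in[0,1]^5$, consisting of the two stacks, a pointer, a clock, and a mode. Number the operations $1,\ldots,8$, and use $9$ as a separator. We say that the state \emph{reads} $a\in\{1,\ldots,9\}$ if $20v-2a\in[0,1]$. To \emph{advance} means to set $v'=20v-2a$ and $\tau'=\tau+\alpha_2$. There are three kinds of steps, and coordinates that are not mentioned stay unchanged.
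\begin{itemize}
\item \emph{Skip.} If $\mu=0$ and some $a$ is read, advance. If $a=9$, one may also set $\mu'=1$.
\item \emph{Execute.} If $\mu=1$ and some $a\le8$ is read, advance and apply operation~$a$.
\item \emph{Restart.} If $\mu=1$ and $9$ is read, set $v'=\alpha_1$ and $\tau'=\mu'=0$.
\end{itemize}
Intersected with the unit cube, this is a finite union of closed rational polytopes that does not depend on~$M$.

Let $a_1\ldots a_\ell$ be the string $9\,w_1\,9\,w_2\,9\cdots9\,w_\nu\,9$, and put $\alpha_M:=(\sum_i2a_i20^{-i},\,1/\ell)$. The clock stays in $[0,1]$, so any $\ell+1$ consecutive steps contain a restart. After a restart, the digits read are $a_1,a_2,\ldots$ in this order, and nothing can be read after~$a_\ell$. Thus exactly one word $w_i$ is applied between two consecutive restarts. A run of length $(\ell+1)(t+1)$ therefore applies $t$ words in succession, and an infinite run applies infinitely many. Conversely, after a restart any applicable word can be reached and executed in fewer than $\ell$ steps, followed by another restart. So an infinite computation of $M$ gives an infinite run.
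\end{proof}

This yields our main result.

\begin{theorem}\label{thm:undec}
For every sufficiently large fixed $m$, the following problem is undecidable. Given a balanced vector $s$ of $m$ positive rational speeds, is there a deterministic online algorithm for $\mathrm{Qm}||C_{\max}$ on these speeds with competitive ratio smaller than~$2$?
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sim} to~$R^*$. The vector $s(\alpha_M)$ is computable from $M$, and by Lemma~\ref{lem:tm} we have $\rho^*(s(\alpha_M))<2$ if and only if $M$ is not immortal. Hooper's theorem gives the claim.
\end{proof}

A much smaller system rules out a piecewise algebraic formula with finitely many pieces.

\begin{theorem}\label{thm:formula}
For every sufficiently large $m$ there is a line segment $s(\alpha)$, $0\le\alpha\le1$, of speed vectors for $m$ machines such that $\rho^*(s(\alpha))=2$ exactly for $\alpha\in\{0,1,\frac12,\frac13,\ldots\}$. In particular, $\rho^*$ is not a semialgebraic function of the $m$ speeds.
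\end{theorem}
\begin{proof}
Take $D=h=1$, and allow a step from $z$ to $z'$ if $z'=z+\alpha$ or if $(z,z')=(1,0)$. For $\alpha=0$ there is a constant run. For $\alpha>0$, an infinite run must repeatedly climb from $0$ to exactly $1$, which is possible if and only if $1/\alpha$ is an integer. Now apply Theorem~\ref{thm:sim}. A semialgebraic subset of the line has only finitely many components.
\end{proof}

Finally, we obtain a limit on the efficiency of approximation schemes.

\begin{theorem}\label{thm:np}
Let $m$ be fixed and sufficiently large. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $\rho^*(s)$ for rational $s$ within an additive error $\eps$ in time polynomial in $\enc{s}$ and $\log(1/\eps)$.
\end{theorem}
\begin{proof}
Given a CNF formula $\varphi$ with $N$ variables, we build a Turing machine $M$ of polynomial size that never changes its binary tape. It treats $N$ consecutive cells as a truth assignment and goes through the clauses cyclically. For each clause it sweeps over these cells and returns, and it halts if the clause was not satisfied. Its state stores the current clause, the position within the sweep, and one bit that is cleared at the start of each sweep.

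If $\varphi$ is satisfiable, then $M$ is immortal and $\rho^*(s(\alpha_M))=2$. Otherwise, from any configuration, $M$ completes at most one partial sweep and then checks the clauses correctly, so it halts within $\poly(|\varphi|)$ steps. By Lemma~\ref{lem:tm} and Theorem~\ref{thm:sim}, we then have $\rho^*(s(\alpha_M))\le2-2^{-\poly(|\varphi|)}$. An approximation with $\log(1/\eps)=\poly(|\varphi|)$ distinguishes the two cases.
\end{proof}

\section{Conclusion and Further Research}

On a fixed, sufficiently large number of related machines, the optimal deterministic competitive ratio can be approximated arbitrarily well~\cite{MW}, but one cannot decide whether it equals~$2$. The error in competitive-ratio approximation schemes is therefore unavoidable for this problem.

Several questions are not settled by our construction. It stores the input in the speeds, so it says nothing about identical machines. It also does not answer the question of Megow and Wiese whether the optimal ratio over all numbers of machines can be approximated. Moreover, it concerns the strict inequality $\rho^*(s)<c$. We do not know whether $\rho^*(s)\le c$ is decidable, which is the form in which Chen, Ye, and Zhang~\cite{CYZ} pose their question for identical machines.

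It would be interesting to find the smallest $m$ for which $\rho^*$ is not semialgebraic, and to learn whether similar results hold for randomized algorithms. Theorem~\ref{thm:np} also leaves room for schemes whose running time is polynomial in $1/\eps$ for fixed~$m$.

\end{document}
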